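\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,enumitem}
\usepackage[colorlinks,citecolor=blue,linkcolor=magenta]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{definition}[theorem]{Definition}

\def\eps{\epsilon}
\def\D{\mathcal{D}}
\def\E{\mathbf{E}}
\def\Var{\mathbf{Var}}
\def\var{\mathrm{var}}
\def\poly{\mathrm{poly}}
\def\YES{\mathcal{YES}}
\def\NO{\mathcal{NO}}
\def\Predict{\mathbf{Predict}}
\def\Extend{\mathbf{Extend}}
\def\Main{\mathbf{FewSamples}}
\def\Union{\mathbf{UnionSize}}

\title{Trading Samples for Queries in Distribution-free Junta Testing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A distribution-free tester for $k$-juntas over $\{0,1\}^n$ uses two resources: black-box queries to the function, and samples from the unknown distribution that defines distance. It is known that $O(k/\eps)$ samples suffice with $\poly(k/\eps)$ queries, and that $O(1/\eps)$ samples suffice with about $2^k/\eps$ queries. We determine the tradeoff between these extremes up to a constant factor. There is an absolute constant $C$ such that for $\eps\le 1/100$, $n\ge Ck$, and every query budget $q$ with $(k/\eps)\log^C(k/\eps)\le q\le 2^k(\eps/k)^C$, the optimal number of samples for an adaptive tester with two-sided error is
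\[
\Theta\left(\frac{r}{\eps\,\log\min\{\eps q/k,\ r\}}\right),\qquad\text{where } r=k-\log_2 q.
\]
Thus for constant $\eps$, already $\tilde O(k)$ queries allow testing with $o(k)$ samples, and $\Theta(k/\log k)$ samples are optimal for every budget from $k^{1.01}$ to $2^{0.99k}$. Under the same assumptions we show that testing with one-sided error, and finding $k$ variables that approximately determine the function, both require $\Omega(r/\eps)$ samples.
\end{abstract}

\section{Introduction}

Property testing of Boolean functions \cite{BLR93,RS96} asks how little of a function one must see in order to distinguish members of a class from functions that are far from the class. A central example is the class of \emph{$k$-juntas}, the functions $f:\{0,1\}^n\to\{0,1\}$ that depend on at most $k$ variables. When distance is measured under the uniform distribution, Fischer et al.\ \cite{FKRSS04} showed that juntas can be tested with a number of queries independent of $n$. Blais \cite{Bla09} gave a tester with $O(k\log k+k/\eps)$ queries, and Sa\u{g}lam \cite{Sag18} proved this optimal for constant $\eps$.

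\medskip\noindent{\bf Samples and queries.}
In the \emph{distribution-free} model \cite{GGR98,HK07}, distance is measured under an unknown distribution $\D$. The tester may query $f$ and may draw samples from $\D$, and its cost is usually defined as the sum of the two counts. However, the two resources can have very different prices. If $f$ is a classifier and $\D$ is the population on which it is used, then a query is one run of a program, while a sample is a new observation. This paper asks \emph{how many samples a junta tester needs when it has a given budget of queries.}

\medskip\noindent{\bf Prior results on distribution-free junta testing.}
The transformation of Halevy and Kushilevitz \cite{HK07}, applied to the self-corrector for juntas \cite{AW12}, gives a tester with $O(2^k/\eps)$ queries and only $O(1/\eps)$ samples. Chen, Liu, Servedio, Sheng and Xie \cite{CLSSX18} reduced the number of queries to $\tilde O(k^2)/\eps$, with one-sided error, and proved that adaptivity is necessary for such a bound. Their tester draws $\Theta(k/\eps)$ samples, so the exponential saving in queries comes with a factor of $k$ in samples. Bshouty \cite{Bsh19} obtained total cost $O((k/\eps)\log(k/\eps))$ with two-sided error, and Zhang \cite{Zha} obtained $O(k^2\log k+k/\eps)$ with one-sided error. Neither bound improves on $O(k/\eps)$ samples. The lower bounds for the uniform distribution say nothing about samples, since a tester can generate uniform strings by itself.

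Testers with no queries at all were studied in \cite{BFH21,BHK25}. They need a number of samples that is exponential in $k$ and grows with $n$. In that model Beretta, Harms and Koch \cite{BHK25} showed that testing requires as many samples as \emph{feature selection}, the task of finding the $k$ variables.

These results leave open whether the extra factor of $k$ is necessary, whether further queries can reduce it, and whether testing remains as hard as feature selection when queries are allowed. We answer all three questions.

\subsection{Our results}

Throughout the paper $C$ is a sufficiently large absolute constant, logarithms are to base $2$, and we assume that
\begin{equation}\label{eq:range}
0<\eps\le \frac1{100}\qquad\text{and}\qquad \frac k\eps\cdot\log^C\frac k\eps\ \le\ q\ \le\ 2^k\cdot\Big(\frac\eps k\Big)^C .
\end{equation}
We measure the distance of $q$ from the two ends of this range by
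\[
\Lambda:=\eps q/k\qquad\text{and}\qquad r:=k-\log q .
\]
Our positive result is a tester whose use of both resources is independent of $n$.

\begin{theorem}[Upper bound]\label{thm:upper}
Assume \eqref{eq:range}. For every $n$ there is an adaptive, two-sided, distribution-free $\eps$-tester for $k$-juntas that makes at most $q$ queries and draws $O\big(r/(\eps\log\min\{\Lambda,r\})\big)$ samples.
\end{theorem}

Our negative result matches it in all three parameters.

\begin{theorem}[Lower bound]\label{thm:lower}
Assume \eqref{eq:range} and $n\ge Ck$. Every adaptive, two-sided, distribution-free $\eps$-tester for $k$-juntas that makes at most $q$ queries must draw $\Omega\big(r/(\eps\log\min\{\Lambda,r\})\big)$ samples.
\end{theorem}

For constant $\eps$ the tradeoff has three parts.
\begin{center}
\begin{tabular}{l|l}
Query budget & Optimal number of samples\\ \hline
$k\log^{C+1}k\le q\le k^2$ & $\Theta(k/\log(q/k))$\\
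$k^2\le q\le 2^{k/2}$ & $\Theta(k/\log k)$\\
$2^{k/2}\le q\le 2^k/k^{C+1}$ & $\Theta(r/\log r)$
\end{tabular}
\end{center}
So a nearly linear number of queries brings the number of samples down to $O(k/\log\log k)$, and $k^{1.01}$ queries bring it down to $O(k/\log k)$. After that, even $2^{0.99k}$ queries save only a constant factor.

The logarithmic saving is not available to algorithms that have to find the variables.

\begin{theorem}[One-sided testing and feature selection]\label{thm:onesided}
Assume \eqref{eq:range} and $n\ge Ck$. With at most $q$ queries, both one-sided distribution-free $\eps$-testing of $k$-juntas and feature selection with accuracy $\eps$ require $\Omega(r/\eps)$ samples.
\end{theorem}

Thus the tester of \cite{CLSSX18} draws an optimal number of samples among one-sided testers whose budget satisfies \eqref{eq:range} and is at most $2^{k/2}$. Theorems~\ref{thm:upper} and~\ref{thm:onesided} also show that the equivalence of \cite{BHK25} between testing and feature selection fails in the presence of queries.

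\subsection{Ideas and techniques}

\noindent{\bf The algorithm.}
The testers of \cite{CLSSX18,Bsh19} maintain a set $U$ of relevant variables. They wait for a sample $x$ whose label is not explained by $x_U$, and use it to find one more variable. One cannot always extract more than one: a sample may lie in a tiny region of the cube in which a single new variable matters.

We show that with about $2^b$ queries one can either extract more than $b$ new variables from $x$, or compute $f(x)$ by reading $x_U$ and then a set $V(x)$ of at most $b$ further variables, \emph{chosen on the basis of $x_U$ alone}. For a $k$-junta the first outcome occurs at most $k/b$ times. So after $O(k/(\eps b))$ samples we have an implicit decision tree that agrees with $f$ on most of $\D$. It remains to decide whether the sets $V(x)$ fit into $k-|U|$ variables altogether. This is a version of support-size testing, and it can be solved without seeing most of the variables.

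To remove the dependence on $n$ we use known tools: random partitions \cite{FKRSS04}, binary search over blocks \cite{Bla09}, and reading a hidden variable through a restriction that is close to a literal \cite{CLSSX18}. As in \cite{Bsh19}, we work with whole blocks and read all the variables of $U$ on only $O(1/\eps)$ samples. The last step uses the Chebyshev polynomial method of Wu and Yang \cite{WY19}; see also \cite{VV11,OSW16}. Ferreira Pinto and Harms \cite{FH25} applied that method to support-size testing, obtaining a bound within a factor $\log(1/\eps)$ of optimal. We need to handle samples that are sets, and we avoid the extra factor by using the Fej\'er kernel, which makes the bias of the estimator one-sided.

\medskip\noindent{\bf The lower bound.}
We reduce from distinguishing support sizes, as \cite{BFH21} did for testers without queries. The difficulty is to stop queries from producing additional draws from the hard distribution. Hiding one variable at each of a few secret addresses does this, and gives the bound $\Omega(r/(\eps\log r))$.

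For smaller $q$ we need more, because the tester now has enough samples to solve the support-size problem. We protect the variables attached to an address by a \emph{key}, a conjunction of $b=\Theta(\log\Lambda)$ literals. As in the non-adaptive lower bound of \cite{CLSSX18}, the function looks constant on a large Hamming ball around the important samples. A query that leaves the ball learns nothing unless it preserves the key. So the tester must either guess keys, at a cost of $2^{\Omega(b)}/\eps$ queries each, or learn a constant fraction of all the key variables, at a cost of $\Omega(k/(\eps b))$ samples.

\medskip\noindent{\bf Organization.}
Section~\ref{sec:prelim} gives definitions and the results we quote. Section~\ref{sec:warmup} proves the simpler part of Theorem~\ref{thm:lower}, together with Theorem~\ref{thm:onesided}. Section~\ref{sec:upper} proves Theorem~\ref{thm:upper}, and Section~\ref{sec:lower} completes the proof of Theorem~\ref{thm:lower}.

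\section{Preliminaries}\label{sec:prelim}

\noindent{\bf Notation.}
For a set or tuple $B$ of coordinates, $x_B$ is the projection of $x$ to $B$. We write $\circ$ for concatenation of strings on disjoint sets of coordinates, and $d(x,y)$ for Hamming distance. A \emph{literal} is a function of the form $x_i$ or $\overline{x_i}$.

Assumption \eqref{eq:range} says that $\Lambda\ge\log^C(k/\eps)$ and $r\ge C\log(k/\eps)$. In particular $k$, $r$ and $\Lambda$ exceed any given constant once $C$ is large enough. We write $o(1)$ for a quantity that can be made smaller than any given positive constant by increasing $C$. Parameters other than $k,\eps,q,\Lambda,r$ are local to the section that defines them.

\medskip\noindent{\bf Distribution-free property testing.}
The distance between $f$ and $g$ under $\D$ is $\Pr_{x\leftarrow\D}[f(x)\ne g(x)]$. We say that $f$ is \emph{$\eps$-far} from a class if its distance from every member is at least $\eps$.

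\begin{definition}
An \emph{$(s,q)$-algorithm} receives $s$ independent pairs $(x,f(x))$ with $x\leftarrow\D$, and then makes at most $q$ adaptive queries to $f$. It is an \emph{$\eps$-tester} if, for every $\D$, it accepts every $k$-junta with probability at least $2/3$ and rejects every $f$ that is $\eps$-far from $k$-juntas with probability at least $2/3$. A tester is \emph{one-sided} if it always accepts $k$-juntas. An algorithm performs \emph{feature selection with accuracy $\eps$} if, for every $\D$ and every $k$-junta $f$, with probability at least $2/3$ it outputs at most $k$ variables such that $f$ has distance less than $\eps$ from some function of them.
\end{definition}

Drawing all samples at the start loses no generality. Our lower bounds use $O(k)$ variables. They extend to larger $n$ by adding variables that $f$ ignores and that $\D$ sets to $0$.

\medskip\noindent{\bf Binary search and literals.}
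Fix a partition of $[n]$ into blocks. A \emph{handle} for a block $X$ is an assignment to the variables outside $X$ under which $f$ is not constant. Given $x,x'$ with $f(x)\ne f(x')$, binary search over the blocks on which they differ finds one of these blocks and a handle for it. The number of queries is logarithmic in the number of blocks. We also use the following result.

\begin{theorem}[\cite{PRS02}]\label{thm:literal}
With $O(\lambda)$ queries and error probability at most $2^{-\lambda}$, one can distinguish a literal from a function that is $1/8$-far from every literal under the uniform distribution.
\end{theorem}

\noindent{\bf Support size.}
Fix $\delta\in(0,1/2)$, and let $\mu$ be a distribution on $[M]$ whose nonzero probabilities are all at least $1/M$. We call $\mu$ \emph{narrow} if its support has size at most $\delta M$, and \emph{wide} if its support has size at least $(1-\delta)M$. By counting the elements of the support outside a set $A$, a wide $\mu$ satisfies
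\begin{equation}\label{eq:wide}
\mu(A)\le\delta+|A|/M\qquad\text{for every }A\subseteq[M].
\end{equation}

\begin{theorem}[\cite{VV11,WY19}; see \cite{BFH21} for this formulation]\label{thm:ssd}
For every constant $\delta\in(0,1/2)$, any algorithm that decides with success probability at least $0.6$ whether $\mu$ is narrow or wide needs $\Omega(M/\log M)$ draws from $\mu$.
\end{theorem}

\section{Warmup: An $\Omega(r/(\eps\log r))$-sample lower bound}\label{sec:warmup}

In this section we prove Theorem~\ref{thm:onesided} and the following bound, which is Theorem~\ref{thm:lower} in the case $\Lambda\ge r$.

\begin{theorem}\label{thm:warm}
Assume \eqref{eq:range} and $n\ge Ck$. Every $\eps$-tester with at most $q$ queries draws $\Omega(r/(\eps\log r))$ samples.
\end{theorem}

Let
\[
K=\lfloor r/2\rfloor,\qquad a=k-K,\qquad M=4K,\qquad \delta=1/4,\qquad N=\lceil 2^{r/4}\rceil,\qquad\theta=6\eps ,
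\]
and note that $2^a\ge q\,2^{r/2}$. An input is a pair $(c,z)$, with an \emph{address} $c\in\{0,1\}^a$ and \emph{data} $z\in\{0,1\}^M$. Given a distribution $\mu$ on $[M]$, we generate $(f,\D)$ as follows.
\begin{enumerate}[itemsep=0pt]
\item Choose a uniformly random set of $N$ \emph{live} addresses. For each live $c$ draw $v_c\leftarrow\mu$ independently.
\item Let $\chi(c)$ be the parity of $c$. Set $f(c,z)=\chi(c)\oplus z_{v_c}$ if $c$ is live, and $f(c,z)=\chi(c)$ otherwise.
\item A sample from $\D$ is \emph{planted} with probability $\theta$, in which case $c$ is a uniformly random live address. Otherwise $c$ is uniform in $\{0,1\}^a$. In both cases $z$ is uniform.
\end{enumerate}
If $\mu$ has support size at most $K$, then $f$ is a $k$-junta.

\begin{lemma}\label{lem:far1}
With probability $1-o(1)$ the following holds for every set $J$ of variables. If $J$ misses an address variable, or if the data variables in $J$ have $\mu$-mass at most $3/5$, then $f$ is $\eps$-far under $\D$ from every function of $J$.
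\end{lemma}
\begin{proof}
A function that ignores an address variable has distance $1/2$ from $\chi$ under the uniform distribution. Its distance from $f$ under $\D$ is therefore at least $(1-\theta)(1/2-N/2^a)\ge\eps$.

By Hoeffding's inequality and a union bound, except with probability $2^Me^{-\Omega(N)}=o(1)$, every $W\subseteq[M]$ with $\mu(W)\le3/5$ misses $v_c$ for at least a third of the live addresses $c$. At each such address a function of $(c,z_W)$ errs with probability $1/2$. Its distance from $f$ is thus at least $\theta/6=\eps$.
\end{proof}

We simulate an $(s,q)$-algorithm as follows. Choose $s$ distinct random addresses, each with uniform data. Mark each one as planted with probability $\theta$, and draw $v_c\leftarrow\mu$ for the planted ones. Compute all labels and answers as though these were the only live addresses.

\begin{lemma}\label{lem:sim1}
If $s\le k/\eps$, the simulated and real runs can be coupled to agree with probability $1-o(1)$.
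\end{lemma}
\begin{proof}
Condition on which samples are planted. In the real run, except with probability $O(s^2/N+sN/2^a)=o(1)$, the sampled addresses are distinct and only the planted ones are live. Given this event, the samples and their values $v_c$ have the simulated distribution. The other live addresses form a uniformly random subset, of size at most $N$, of the unsampled addresses. The queries of the simulated run meet this subset with probability at most $qN/(2^a-s)=o(1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:warm}]
Consider a tester with $s\le k/\eps$ samples. If $\mu$ is narrow, then $f$ is a $k$-junta. If $\mu$ is wide, then any $K$ data variables have mass at most $1/2$ by \eqref{eq:wide}, so by Lemma~\ref{lem:far1}, $f$ is $\eps$-far from $k$-juntas with probability $1-o(1)$. With probability at least $0.99$ the simulation uses at most $100\theta s$ draws from $\mu$; we abort it otherwise. This distinguishes narrow from wide with probability at least $2/3-0.01-o(1)>0.6$. Theorem~\ref{thm:ssd} gives $100\theta s=\Omega(r/\log r)$.
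\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:onesided}]
Suppose that $s\le K/(1000\theta)$. With probability at least $0.99$, at most $K/10$ samples are planted.

For one-sided testing let $\mu$ be uniform on $[M]$, so that $f$ is $\eps$-far from $k$-juntas with probability $1-o(1)$. When at most $K/10$ samples are planted, the simulated run is a possible run on a $k$-junta under the uniform distribution. A one-sided tester therefore accepts $(f,\D)$ with probability at least $0.99-o(1)$, a contradiction.

For feature selection let $\mu$ be uniform on a random $K$-element subset $A$ of $[M]$, so that $f$ is a $k$-junta. By Lemma~\ref{lem:far1}, with probability $1-o(1)$ every correct output consists of all the address variables and a set $W$ of at most $K$ data variables with $\mu(W)>3/5$. Condition on a simulated run with at most $K/10$ draws. Each element that was not drawn belongs to $A$ with probability at most $1/4$, so any output $W$ of size at most $K$ has $\E[\mu(W)]\le 1/10+1/4$. By Markov's inequality the algorithm succeeds with probability at most $7/12+0.01+o(1)<2/3$.
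\end{proof}

\section{Proof of Theorem~\ref{thm:upper}: A tester with $O(r/(\eps\log\min\{\Lambda,r\}))$ samples}\label{sec:upper}

\subsection{Intuition}

Suppose for the moment that we can identify individual variables. Given a set $U$ and a sample $x$, let $g$ be the restriction of $f$ obtained by fixing $x_U$. With about $2^b$ random queries we either find more than $b$ relevant variables of $g$, or find a set $R$ of at most $b$ variables such that $g$ is $(2^{-b}/8)$-close to a function $h$ of $R$. In the second case we predict $h(x)$.

Closeness here is under the uniform distribution, so the prediction may be wrong. However, on every subcube through $x$ that fixes $R$ and fixes at most $b$ variables in all, $g$ takes the value $h(x)$ at most points. If $f(x)\ne h(x)$, a random point of such a subcube disagrees with $x$, and binary search yields a new variable. This can be repeated until we have $b+1$ variables. Every wrong prediction therefore yields $b+1$ new variables.

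We use this argument once with the largest $b$ that the budget allows, which leaves only $O(r)$ variables to account for. We then use it repeatedly with a $b$ that is at most logarithmic in $r$.

\subsection{Description of the main algorithm and the proof of correctness}

Set
\[
\lambda=\lceil10\log(k/\eps)\rceil,\qquad b_0=\lfloor\log(\Lambda/\lambda^2)\rfloor,\qquad K=k-b_0,\qquad b=\min\{b_0,\lfloor\log K\rfloor\}.
\]
By \eqref{eq:range} we have $\Lambda\ge\lambda^6$ and $r\le K\le r+O(\log(k/\eps))=O(r)$. Hence $b=\Theta(\log\min\{\Lambda,r\})$.

The algorithm assigns each variable independently to one of $N=100k^2$ blocks, uniformly at random. We identify blocks with their indices in $[N]$. For $U\subseteq[N]$ and $x\in\{0,1\}^n$ we write $x_U$ for the projection to the union of the blocks in $U$. For $y\in\{0,1\}^N$ we write $y^\uparrow\in\{0,1\}^n$ for the string that equals $y_j$ throughout block $j$, for every $j$.

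We say that we are in the \emph{clean case} if $f$ is a $k$-junta and no block contains two of its relevant variables. For a $k$-junta this holds with probability at least $1-1/200$.

Every block found by the algorithm is stored with a handle. We associate a variable with each handle. If the restriction of $f$ by the handle has distance less than $1/8$ from a literal under the uniform distribution, it is the variable of that literal, which is unique. Otherwise it is the first variable of the block. We write $\var(j)$ for the variable of the handle stored with block $j$. In the clean case each such restriction is exactly a literal, and $\var(j)$ is the relevant variable of block $j$.

We describe an idealized algorithm that can \emph{read} $x_{\var(j)}$ from any string $x$, and can \emph{compare} two handles to see whether they have the same variable. The first lemma implements these operations.

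\begin{lemma}\label{lem:implement}
Consider an idealized algorithm that creates $O(k/\eps)$ handles, performs $O(k/\eps)$ reads, and makes any number of comparisons. It can be implemented with $O(k\lambda^2/\eps)$ additional queries and no additional samples. Its acceptance probability increases by at most $o(1)$, and in the clean case it decreases by at most $o(1)$.
\end{lemma}

Figure~\ref{fig:sub} describes two subroutines. We regard the random bits of $\Predict$ as an explicit seed $\omega$. The following property holds for every $f$, by inspection.
\begin{itemize}
\item[\textbf{(A)}] For fixed $t$, $U$ and $\omega$, the string $z_U$ determines the set $V$ returned by $\Predict_t(U,z,x;\omega)$, and whether the prediction is $\bot$. The strings $z_U$ and $x_V$ together determine the prediction.
\end{itemize}
We call a prediction \emph{wrong} if it differs from $f(x)$. In particular $\bot$ is always wrong.

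\begin{figure}[t]
\fbox{\begin{minipage}{0.97\linewidth}
\textbf{Subroutine} $\Predict_t(U,z,x;\omega)$\\
\textbf{Input:} An integer $t\ge1$, a set $U$ of blocks, strings $z,x\in\{0,1\}^n$, and a seed $\omega$.\\
\textbf{Output:} A prediction in $\{0,1,\bot\}$ and a set $V$ of at most $t$ variables, given by handles.
\begin{enumerate}[itemsep=0pt]
\item Let $g(y)=f\big(z_U\circ (y^\uparrow)_{[N]\setminus U}\big)$ for $y\in\{0,1\}^N$. Set $R=\emptyset$.
\item While $|R|\le t$: draw $8\lambda2^t$ independent pairs $(y,y')$, each uniform subject to $y_R=y'_R$. If no pair has $g(y)\ne g(y')$, leave the loop. Otherwise run binary search on the first such pair and add the resulting block to $R$.
\item If $|R|=t+1$, return $(\bot,\emptyset)$.
\item Draw $2\lambda+1$ strings $y$, each uniform subject to $y_j=x_{\var(j)}$ for all $j\in R$. Return the majority value of $g$ on them, and $V=\{\var(j):j\in R\}$.
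\end{enumerate}
\textbf{Subroutine} $\Extend$, which continues a call $\Predict_t(U,x,x;\omega)$ with fresh randomness
\begin{enumerate}[itemsep=0pt]
\item While $|R|\le t$: draw $\lambda$ strings $x'=x_{U\cup R}\circ(y^\uparrow)_{[N]\setminus(U\cup R)}$, with $y$ uniform. If all have $f(x')=f(x)$, leave the loop. Otherwise run binary search between $x$ and the first $x'$ with $f(x')\ne f(x)$, and add the resulting block to $R$.
\item Return $R$, which is disjoint from $U$.
\end{enumerate}
\end{minipage}}
\caption{The subroutines $\Predict$ and $\Extend$.}\label{fig:sub}
\end{figure}

\begin{lemma}\label{lem:key}
In the clean case, fix $U$, $x$ and $t\le k$. Run $\Predict_t(U,x,x;\omega)$ with a random seed, followed by $\Extend$. The probability that the prediction is wrong and $\Extend$ returns at most $t$ blocks is $O(k2^{-\lambda})$.
\end{lemma}

The last ingredient is a test for the size of the union of a random set.

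\begin{lemma}\label{lem:union}
Let $K$ be sufficiently large, let $0\le k'\le K$ be an integer, and let $0<\gamma\le1$. There is an algorithm $\Union(k',\gamma)$ that takes $O(K/(\gamma\log K))$ independent copies of a random set $V\subseteq[n]$ of size at most $\log K$, and uses only equality comparisons between elements. With probability at least $0.98$ it behaves as follows.
\begin{enumerate}[itemsep=0pt]
\item It accepts if some $W$ with $|W|\le k'$ has $\Pr[V\subseteq W]=1$.
\item It rejects if every $W$ with $|W|\le k'$ has $\Pr[V\not\subseteq W]\ge\gamma$.
\end{enumerate}
\end{lemma}

The main algorithm appears in Figure~\ref{fig:main}.

\begin{figure}[t]
\fbox{\begin{minipage}{0.97\linewidth}
\textbf{Algorithm} $\Main(f,\D,k,\eps,q)$
\begin{enumerate}[itemsep=2pt]
\item Choose the random partition and one seed $\omega_0$. Run $\Predict_{b_0}(\emptyset,x,x;\omega_0)$ on each of $\lceil5/\eps\rceil$ samples $x$. If no prediction is wrong, accept. Otherwise run $\Extend$ on the first wrong one, and let $U$ be the set it returns. If $|U|\le b_0$, reject.
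\item Let $m=\lceil800K/(\eps b)\rceil$ and choose $\tau\in\{0,\dots,m-1\}$ uniformly. Repeat $\tau$ times: draw a sample $x$ and a fresh seed, run $\Predict_b(U,x,x;\cdot)$ and then $\Extend$, and add the returned blocks to $U$. If $|U|>k$, reject.
\item Choose a fresh seed $\omega$. From now on $U$ and $\omega$ are fixed. For a string $x$, let $\hat x$ equal $x_{\var(j)}$ throughout block $j$ for each $j\in U$, and $0$ elsewhere. Call $x$ \emph{good} if
\[
\Predict_b(U,x,x;\omega)\qquad\text{and}\qquad\Predict_b(U,\hat x,x;\omega)
\]
both predict $f(x)$ and return the same set of variables. Draw $\lceil100/\eps\rceil$ samples, and reject if more than an $\eps/4$ fraction of them are not good.
\item Let $V(x)$ be the set returned by $\Predict_b(U,x,x;\omega)$. Run $\Union(k-|U|,\eps/2)$ on the sets $V(x)$ of fresh samples $x$, and output its answer.
\end{enumerate}
\end{minipage}}
\caption{The distribution-free tester $\Main$.}\label{fig:main}
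\end{figure}

\begin{proof}[Proof of Theorem~\ref{thm:upper} assuming Lemmas~\ref{lem:implement}, \ref{lem:key} and~\ref{lem:union}]
Since $b\le\log K$, the algorithm draws $O(K/(\eps b))$ samples, as required. Apart from reads and comparisons, a call to $\Predict_t$ and $\Extend$ makes $O(t\lambda2^t)$ queries. The sum of $t$ over all calls is $O(k/\eps)$, and always $t\le b_0$. So these calls make $O(k\lambda2^{b_0}/\eps)=O(q/\lambda)$ queries. There are $O(k/\eps)$ handles and reads, including the reads that compute $\hat x$ in Step~3. Lemma~\ref{lem:implement} adds $O(k\lambda^2/\eps)=O(q/\lambda)$ queries, so the total is at most $q$. By the same lemma it suffices to show that the idealized algorithm errs with probability at most $0.1$.

\emph{Suppose that $f$ is a $k$-junta}, and condition on the clean case. By Lemma~\ref{lem:key} and a union bound over the samples, Step~1 rejects with probability $o(1)$. Condition on any outcome of Step~1 that leads to Step~2, so that $|U|=b_0+1$. Every block with a handle contains a relevant variable. Hence Step~2 never rejects, and it adds at most $K$ blocks.

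Imagine running Step~2 for all $m$ iterations. At most $K/b$ of them add more than $b$ blocks. By Lemma~\ref{lem:key}, the expected number of wrong predictions is at most $K/b+m\cdot O(k2^{-\lambda})\le m\eps/400$. So the prediction in iteration $\tau+1$ is wrong with probability at most $\eps/400$.

For each sample $x$ of Step~3, the triple $(U,\omega,x)$ is distributed as in iteration $\tau+1$. Moreover $x$ and $\hat x$ agree on the relevant variables in the blocks of $U$. The two calls in Step~3 therefore work with the same function $g$, and return the same prediction and variables. Thus $x$ fails to be good with probability at most $\eps/400$. By Markov's inequality, Step~3 rejects with probability at most $0.01$.

Finally, every $V(x)$ consists of relevant variables outside the blocks of $U$. There are at most $k-|U|\le K$ such variables, so Step~4 rejects with probability at most $0.02$.

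\emph{Suppose now that $f$ is $\eps$-far from $k$-juntas.} By \textbf{(A)}, for each $\omega_0$ the prediction of Step~1 is either always $\bot$ or a $b_0$-junta of $x$. So Step~1 accepts with probability at most $(1-\eps)^{5/\eps}<0.01$.

Fix the partition, $U$ with its handles, and $\omega$ as in Step~3. If a sample fails to be good with probability at least $\eps/2$, then Step~3 rejects with probability at least $0.99$ by a Chernoff bound. Otherwise we claim that
\[
\Pr_{x\leftarrow\D}[V(x)\not\subseteq W]\ge\eps/2\qquad\text{for every }W\text{ with }|W|\le k-|U|,
\]
so that Step~4 rejects with probability at least $0.98$.

Suppose that some $W$ violates the claim. Let $F(x)$ be the prediction of $\Predict_b(U,\hat x,x;\omega)$ if this is a bit and the returned set is contained in $W$, and let $F(x)=0$ otherwise. By \textbf{(A)}, $F$ depends only on $W\cup\{\var(j):j\in U\}$, so it is a $k$-junta. It agrees with $f$ on every good $x$ with $V(x)\subseteq W$. Its distance from $f$ is therefore less than $\eps$, a contradiction.
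\end{proof}

\subsection{Proof of Lemma~\ref{lem:implement}}

Whenever a handle is created, we apply Theorem~\ref{thm:literal} to its restriction $\psi$ and reject if the test fails. Except with probability $o(1)$, every restriction that passes is within distance $1/8$ of a literal, and in the clean case every restriction passes.

Suppose that $\psi$, a function on the block $X$, is within distance $1/8$ of a literal on the variable $i$. For every $x$ and uniform $w\in\{0,1\}^X$, we have $\psi(w)\oplus\psi(w\oplus x_X)=x_i$ with probability at least $3/4$. A majority of $O(\lambda)$ trials therefore reads $x_i$ with error probability at most $2^{-\lambda}$.

For comparisons we draw $\lambda$ uniform strings once, at the start, and read all of them through each new handle. This costs $O(\lambda^2)$ queries per handle. We declare two variables equal when their $\lambda$ bits agree. The strings are independent of the idealized run, so two different variables in that run are confused with probability $2^{-\lambda}$.

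A union bound over $O(k\lambda/\eps)$ reads and $O(k^2/\eps^2)$ pairs shows that, with probability $1-o(1)$, the implementation follows the idealized run unless a literal test makes it reject. \qed

\subsection{Proof of Lemma~\ref{lem:key}}

If $\Predict$ reaches $|R|=t+1$, then $\Extend$ returns $t+1$ blocks. So consider runs in which it leaves its loop with $|R|\le t$. Except with probability $(t+1)e^{-\lambda}$, it does so only at a set $R$ satisfying
\[
\Pr\big[g(y)\ne g(y')\big]\le2^{-t}/8,\qquad\text{for $(y,y')$ uniform subject to }y_R=y'_R .
\]
Fix such an $R$, and let $h(y)$ be the majority value of $g$ among the strings that agree with $y$ on $R$. Since $\min\{p,1-p\}\le2p(1-p)$, the functions $g$ and $h$ differ on at most a $2^{-t}/8$ fraction of $\{0,1\}^N$.

Define $\xi\in\{0,1\}^N$ by letting $\xi_j$ be the value in $x$ of the relevant variable of block $j$, or $0$ if there is none. Let $I\supseteq R$ be a set of at most $t$ blocks outside $U$. The subcube $\{y:y_I=\xi_I\}$ has density at least $2^{-t}$, and $h$ equals $h(\xi)$ on it. Therefore, for uniform $y$,
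\begin{equation}\label{eq:subcube}
\Pr\Big[f\big(x_{U\cup I}\circ(y^\uparrow)_{[N]\setminus(U\cup I)}\big)=h(\xi)\Big]
=\Pr\Big[g\big(\xi_I\circ y_{[N]\setminus I}\big)=h(\xi)\Big]\ge\frac78 .
\end{equation}
The equality holds because the two inputs to $f$ agree on all relevant variables.

Taking $I=R$ in \eqref{eq:subcube}, the prediction is $h(\xi)$ except with probability $2^{-\lambda}$. If $h(\xi)=f(x)$, this prediction is correct. If $h(\xi)\ne f(x)$, then by \eqref{eq:subcube} each iteration of $\Extend$ finds a new block except with probability $8^{-\lambda}$, until there are $t+1$ blocks. The failure probabilities sum to $O(k2^{-\lambda})$. \qed

\subsection{Proof of Lemma~\ref{lem:union}}

We start with the polynomial that defines our statistic.

\begin{claim}\label{claim:poly}
For every odd $d\ge17$ there is a polynomial $P(t)=\sum_ja_jt^j$ with $a_0=1$ and $|j!\,a_j|\le6^d$ for all $j$, such that
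\[
0\le e^{-t}P(t)\le\frac1{1+dt/16}\qquad\text{for all }t\ge0 .
\]
\end{claim}
\begin{proof}
Let $T_d$ be the Chebyshev polynomial of degree $d$, and set
\[
G(u)=\frac{1-T_d(1-2u)}{2d^2u},\qquad P(t)=G\Big(\frac t{4d}\Big).
\]
Since $T_d(1)=1$ and $T_d'(1)=d^2$, $G$ is a polynomial of degree $d-1$ with $G(0)=1$. All roots of $T_d(1-2u)$ are positive, so its coefficients alternate in sign and their absolute values sum to $T_d(3)\le6^d$. Hence $|a_j|\le6^d(4d)^{-j}$ for $j<d$, which gives the bound on $j!\,a_j$.

Write $u=t/(4d)$, so that $dt/16=d^2u/4$. First suppose that $u=\sin^2\alpha$ with $0<\alpha\le\pi/2$. Then $G(u)=\sin^2(d\alpha)/(d^2u)\ge0$. We have $1/\sin^2v\ge1/v^2+1/3$ whenever $v>0$ and $\sin v\ne0$: for $v<\pi$ this follows from the Laurent series, whose coefficients are nonnegative, and for $v>\pi$ the right side is less than $1$. Also $u/\alpha^2\ge1-u$, because $\tan\alpha\ge\alpha$. So if $G(u)\ne0$, then
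\[
\frac1{G(u)}\ \ge\ \frac u{\alpha^2}+\frac{d^2u}3\ \ge\ 1-u+\frac{d^2u}3\ \ge\ 1+\frac{d^2u}4 .
\]
Now suppose that $u>1$. As $d$ is odd, $-(4u)^d\le T_d(1-2u)\le-1$. Since $(4u)^d=(t/d)^d\le e^t$, we get $0\le e^{-t}G(u)\le1/(d^2u)\le1/(1+d^2u/4)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:union}]
Let $d$ be the largest odd integer that is at most $(\log K)/100$. Set $\ell=16/d\le1$ and $m=2K\ell/\gamma$. The algorithm draws a Poisson number of sets, with mean $m$. It aborts if this number exceeds $2m$, which has probability at most $1/m$; we analyze it without this cutoff. Let $N_i$ be the number of drawn sets that contain $i$, and put
\[
\phi(j)=1-j!\,a_j,\qquad Z=\sum_i\phi(N_i).
\]
Since $\phi(0)=0$, equality comparisons suffice to compute $Z$. The algorithm rejects if it sees more than $k'$ distinct elements or if $Z>k'+K^{3/4}$, and accepts otherwise.

Each $N_i$ is Poisson with mean $t_i=m\Pr[i\in V]$. Thus $\E[\phi(N_i)]=1-e^{-t_i}P(t_i)$, and Claim~\ref{claim:poly} gives
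\begin{equation}\label{eq:mean}
\frac{t_i}{t_i+\ell}\le\E[\phi(N_i)]\le1 .
\end{equation}

The numbers of times that the different subsets of $[n]$ are drawn are independent, and each of these numbers affects at most $\log K$ of the terms $\phi(N_i)$. Expand the terms in the Efron--Stein orthogonal decomposition with respect to these numbers. Each nonconstant component occurs in at most $\log K$ terms, so Cauchy--Schwarz gives $\Var[Z]\le\log K\cdot\sum_i\Var[\phi(N_i)]$. Furthermore $\Var[\phi(N_i)]\le(1+6^d)^2\Pr[N_i\ge1]$, and $\Pr[N_i\ge1]\le\min\{1,t_i\}\le2\,\E[\phi(N_i)]$ by \eqref{eq:mean}. By the choice of $d$,
\begin{equation}\label{eq:var}
\Var[Z]\le K^{0.1}\cdot\E[Z].
\end{equation}

In the first case of the lemma at most $k'$ elements can appear, and $\E[Z]\le k'$. By \eqref{eq:var} and Chebyshev's inequality, the algorithm rejects with probability at most $K^{-0.4}$.

In the second case, order the elements so that $t_1\ge t_2\ge\cdots$, and let $t^*=t_{k'+1}$. Taking $W$ to be the first $k'$ elements shows that $\sum_{i>k'}t_i\ge\gamma m=2K\ell$. If $t^*\ge\ln(100(K+1))$, then with probability at least $0.99$ the first $k'+1$ elements all appear, and the algorithm rejects. Otherwise \eqref{eq:mean} gives
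\[
\E[Z]\ \ge\ \frac{k't^*+2K\ell}{t^*+\ell}\ \ge\ k'+\frac{K\ell}{t^*+\ell}\ =\ k'+\Omega\Big(\frac K{\log^2K}\Big).
\]
So $\Delta:=\E[Z]-k'$ is at least $2K^{3/4}$. By \eqref{eq:var} and Chebyshev's inequality, the algorithm accepts with probability at most $4K^{0.1}(K+\Delta)/\Delta^2=O(K^{-0.4})$.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}: An $\Omega(k/(\eps\log\Lambda))$-sample lower bound for $\Lambda\le k$}\label{sec:lower}

By Theorem~\ref{thm:warm} it remains to treat the case $\Lambda<r$. Since $r\le k$, it suffices to prove a lower bound of $\Omega(k/(\eps\log\Lambda))$ when $\Lambda\le k$. We assume this from now on, so that $q\le k^2/\eps$.

Let $L$ be the least multiple of $20$ that is at least $2000\ln(k/\eps)$. By \eqref{eq:range} we have $L^8\le\Lambda\le k$. Set $\theta=6\eps$, $\delta=1/600$, and
\[
b=\big\lceil250\ln(100\Lambda L^4)\big\rceil,\qquad H=\Big\lfloor\frac k{3b}\Big\rfloor,\qquad M=\Big\lceil\frac{100k}L\Big\rceil,\qquad w=\Big\lceil\frac k{L^4}\Big\rceil .
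\]
Then $b=O(\log\Lambda)=O(L)$, $w\le H/4$, and $wL=o(M/\log M)$. Suppose for a contradiction that there is an $\eps$-tester with at most $q$ queries and
\[
s\le H/(200\theta)
\]
samples. Ruling this out proves the theorem, since $H/\theta=\Omega(k/(\eps\log\Lambda))$. Note that $s\le k/\eps\le q$.

In Section~\ref{sec:dist} we build a random pair $(f,\D)$ from a distribution $\mu$ on $[M]$. We call its law $\YES$ when $\mu$ is narrow and $\NO$ when $\mu$ is wide.

\begin{lemma}\label{lem:far2}
Under $\YES$, $f$ is always a $k$-junta. Under $\NO$, with probability $1-o(1)$, $f$ is $\eps$-far from $k$-juntas under $\D$.
\end{lemma}

In Section~\ref{sec:sim} we define a simulator that reads a stream of independent draws from $\mu$ and supplies samples and answers to the tester. It has the following two properties.

\begin{lemma}\label{lem:faithful}
The simulator can be coupled with a real run on $(f,\D)$ so that, with probability $1-o(1)$, the two runs agree for as long as the set of values read from the stream has $\mu$-mass at most $0.01$.
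\end{lemma}

\begin{lemma}\label{lem:few}
With probability at least $0.99-o(1)$, the simulator reads at most $wL$ values.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower} assuming Lemmas~\ref{lem:far2}, \ref{lem:faithful} and~\ref{lem:few}]
We decide whether $\mu$ is narrow or wide as follows. Draw the first $wL$ values of the stream, and let $A$ be the set of these values. With $O(1)$ further draws, estimate $\mu(A)$ to within $0.003$, with failure probability at most $0.01$. If the estimate exceeds $0.006$, answer ``narrow.'' Otherwise run the simulator, and answer ``narrow'' exactly when the tester accepts. If the simulator needs more than $wL$ values, answer arbitrarily.

Suppose that the estimate is accurate. If $\mu$ is wide, then $\mu(A)\le\delta+wL/M\le0.002$ by \eqref{eq:wide}, so an answer given without simulation is correct. If we do run the simulator, then $\mu(A)\le0.01$. By the three lemmas, the overall probability of an incorrect answer is at most $0.01+0.01+1/3+o(1)<0.4$. We have used $wL+O(1)=o(M/\log M)$ draws, contradicting Theorem~\ref{thm:ssd}.
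\end{proof}

\subsection{The $\YES$ and $\NO$ distributions}\label{sec:dist}

Fix a linear code $\mathcal C\subseteq\{0,1\}^L$ of dimension at most $L/2$ such that a random codeword is uniform on every set of $L/10$ coordinates. One may take the dual of a code of dimension at least $L/2$ and distance greater than $L/10$, which exists by the Gilbert--Varshamov bound. Let $\mathcal C^+$ be the set of strings within distance $L/20$ of $\mathcal C$. The binary entropy of $1/20$ is less than $0.3$, so $\mathcal C^+$ has density at most $2^{-L/5}$.

An input is a pair $(c,z)$ with address $c\in\{0,1\}^a$ and data $z\in\{0,1\}^{n'}$, where $a=\lfloor k/3\rfloor$ and $n'=2\cdot10^5k$. We generate $(f,\D)$ as follows.
\begin{enumerate}
\item Take a set $[b]\times[H]$ of \emph{key names} and a disjoint set $[L]\times[M]$ of \emph{code names}. Give all names distinct positions in $[n']$ by a uniformly random injection. They occupy at most $n'/1000$ positions.
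\item For each address $c$, make the following independent choices.
\begin{itemize}[itemsep=0pt]
\item Declare $c$ \emph{live} with probability $\theta$, and \emph{dead} otherwise.
\item Let $T_c$ be the tuple of positions of the key names $(j,i_j)$, $j\in[b]$, with each $i_j$ uniform in $[H]$.
\item Let $B_c$ be the tuple of positions of the code names $(j,v_j)$, $j\in[L]$, with each $v_j\leftarrow\mu$.
\item Draw uniform strings $\tau_c\in\{0,1\}^b$ and $u_c\in\{0,1\}^L$.
\end{itemize}
\item Set $f(c,z)=1$ if and only if $c$ is live, $z_{T_c}=\tau_c$, and $z_{B_c}\oplus u_c\notin\mathcal C^+$.
\item To sample from $\D$, choose $c$ uniformly. If $c$ is dead, let $z$ be uniform. If $c$ is live, use each of the following rules with probability $1/2$.
\begin{itemize}[itemsep=0pt]
\item A \emph{plain} sample has $z$ uniform subject to $z_{T_c}=\tau_c$.
\item An \emph{exceptional} sample has $z$ uniform subject to $z_{T_c}=\tau_c$ and $z_{B_c}\oplus u_c\in\mathcal C$.
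\end{itemize}
\end{enumerate}
Exceptional samples have label $0$, as do samples at dead addresses. A plain sample has label $1$ with probability at least $1-2^{-L/5}$.

\begin{proof}[Proof of Lemma~\ref{lem:far2}]
If $\mu$ is narrow, then $f$ depends on at most $a+bH+L\delta M\le k$ variables.

Let $\mu$ be wide. Fix the positions of the names and a set $W\subseteq[n']$ with $|W|\le k$. Applying \eqref{eq:wide} for each $j\in[L]$ gives
\[
\E\,|B_c\cap W|\le\delta L+k/M\le L/50 .
\]
So each address, independently and with probability at least $4\theta/5$, is live and has $|B_c\cap W|\le L/10$. By a Chernoff bound and a union bound, for every $W$ at least a $\theta/2$ fraction of the addresses have these two properties, except with probability $2^{n'}\exp(-\Omega(\theta2^a))$. This is $o(1)$, because $\ln(1/\eps)\le L\le k^{1/8}$.

At such an address, $z_W$ has the same distribution in plain and in exceptional samples, by the choice of $\mathcal C$. Conditioned on this address, every function of $(c,z_W)$ therefore errs with probability at least $(1-2^{-L/5})/2\ge1/3$. Every $k$-junta is a function of $(c,z_W)$ for some such $W$, so its distance from $f$ is at least $\theta/6=\eps$.
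\end{proof}

\subsection{The simulator and the proof of Lemma~\ref{lem:faithful}}\label{sec:sim}

The $s$ sampled addresses are distinct except with probability $s^2/2^a=o(1)$. This event is independent of $(f,\D)$, and we condition on it. Because $\tau_c$ and $u_c$ are uniform, the samples and $f$ can then be generated in the following order.

First choose the addresses, and give each sample a uniform data string. Independently, make each sample plain, exceptional or dead with probabilities $\theta/2$, $\theta/2$ and $1-\theta$. Choose the positions, all tuples $T_c$ and $B_c$, and everything at unsampled addresses as before, independently of the samples. For a plain or exceptional sample $(c,x)$, set $\tau_c=x_{T_c}$. For a plain sample let $u_c$ be uniform. For an exceptional sample set $u_c=x_{B_c}$; this loses nothing, since $(f,\D)$ depends on $u_c$ only through the coset $u_c\oplus\mathcal C$.

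The simulator makes all of these choices except for the tuples $B_c$ and the strings $u_c$. It labels the plain samples $1$ and all other samples $0$. It \emph{opens} an address $c$ by reading $L$ values from the stream and using them to define $B_c$. It answers a query $(c,z)$ by the first rule that applies.
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item If $c$ is dead or $z_{T_c}\ne\tau_c$, answer $0$.
\item If $c$ is not the address of an exceptional sample, answer $1$.
\item If $c$ is unopened and its exceptional sample $(c,x)$ has $d(x,z)\le n'/100$, answer $0$.
\item Open $c$ if it is unopened, and answer $f(c,z)$ using $u_c=x_{B_c}$.
\end{enumerate}

\begin{proof}[Proof of Lemma~\ref{lem:faithful}]
Generate the whole instance in advance. Let the simulator look at the values $v_j$ of an address, and at the positions of the corresponding code names, only when it opens that address. The values it sees form a stream of independent draws from $\mu$, so this is a valid coupling. The two runs agree until the simulator gives an incorrect label or answer.

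Rules (i) and (iv), and the labels $0$, are always correct. In rule (ii), and for the label of a plain sample, $u_c$ is uniform and independent of the simulated run. Each of these values is therefore incorrect with probability at most $2^{-L/5}$.

Consider a use of rule (iii). Condition on everything the simulator has used so far, and suppose that the values read so far have mass at most $0.01$. The answer can be incorrect only if $x$ and $z$ differ at more than $L/20$ positions of $B_c$. Reveal the names $(j,v_j)$ of $c$ and their positions one at a time. With probability at most $0.01$ the next name has been seen before. Otherwise its position is uniform among at least $0.999n'$ free positions. In all, it falls where $x$ and $z$ differ with conditional probability at most $0.01+0.01/0.999<0.021$. By comparison with a binomial variable and Hoeffding's inequality, the answer is incorrect with probability at most $\exp(-2\cdot0.029^2L)\le e^{-L/600}$.

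A union bound gives total failure probability at most $(s+q)e^{-L/600}=o(1)$, since $s\le q\le k^2/\eps$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:few}}

The expected number of plain samples is $\theta s/2\le H/400$, so with probability at least $0.99$ there are at most $H/4$ of them. Fix such a choice of which samples are plain. Fix also the sample strings, the tester's coins, the stream, and the positions of all code names.

Initially, call only the addresses of the plain samples \emph{exposed}. A query $(c,z)$ is a \emph{hit} if
\begin{itemize}[itemsep=0pt]
\item $c$ is live and not exposed, and $z_{T_c}=\tau_c$; and
\item either $c$ is unsampled, or its sample $(c,x)$ has $d(x,z)>n'/100$.
\end{itemize}
After a hit, $c$ becomes exposed. An address is opened only at a hit, so it suffices to show that with probability $1-o(1)$ there are fewer than $w$ hits. Observe that a query to an unexposed address is answered $0$ unless it is a hit.

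These zero answers carry information about the key names, which are shared between addresses. We avoid conditioning on them by fixing the times of the hits in advance. Let $\eta=e^{-b/250}\le1/(100\Lambda L^4)$.

\begin{claim}\label{claim:hits}
For any $t_1<\dots<t_w$, the probability that the first $w$ hits are the queries numbered $t_1,\dots,t_w$ is at most $(\theta\eta)^w$.
\end{claim}

Assuming the claim, and using $q\theta=6k\Lambda$, the probability of at least $w$ hits is at most
\[
\binom qw(\theta\eta)^w\le\Big(\frac{3q\theta\eta}w\Big)^w\le\big(18\Lambda L^4\eta\big)^w\le0.18^w=o(1).
\]
This proves Lemma~\ref{lem:few}.

\begin{proof}[Proof of Claim~\ref{claim:hits}]
To \emph{reveal} an address $c$ means to reveal whether it is live, its key names, their positions, and $\tau_c$. Consider the following experiment. Reveal the addresses of the plain samples, and run the tester. At each time $t_i$, reveal the queried address, and stop if the query is not a hit. Answer these hits, and all queries to exposed addresses, as the simulator would; this uses only fixed and revealed information. Answer every other query with $0$, without examining its address.

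If the first $w$ hits of the simulator occur at $t_1,\dots,t_w$, then the experiment follows the simulator up to time $t_w$ and obtains $w$ hits. So it suffices to show that in the experiment, conditioned on all that has been revealed, the query $(c,z)$ at time $t_i$ is a hit with probability at most $\theta\eta$.

We may assume that $c$ is unexposed. It is live with probability $\theta$ if it is unsampled, and with probability $(\theta/2)/(1-\theta/2)\le\theta$ if it is sampled. Condition on its being live. If $c$ is unsampled, then $\tau_c$ is uniform, and $z_{T_c}=\tau_c$ has probability $2^{-b}\le\eta$.

Suppose that $c$ has a sample $(c,x)$. A hit requires that $x$ and $z$ differ on a set $S$ of more than $n'/100$ positions, and that $T_c$ avoids $S$. For each $j\in[b]$, at most $H/4+w\le H/2$ of the names $(j,\cdot)$ have been revealed. Reveal the key names of $c$ one at a time. With probability at least $1/2$ the next name is new. In that case its position is uniform among the positions not yet assigned, which include at least $n'/100-n'/1000$ positions of $S$. So each name lands in $S$ with conditional probability at least $0.0045$, and $T_c$ avoids $S$ with probability at most $(1-0.0045)^b\le\eta$.
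\end{proof}

\begin{thebibliography}{CLSSX18}

\bibitem[AW12]{AW12} N.~Alon and A.~Weinstein. Local correction of juntas. \emph{Information Processing Letters}, 2012.

\bibitem[BHK25]{BHK25} L.~Beretta, N.~Harms, and C.~Koch. Feature selection and junta testing are statistically equivalent. arXiv:2505.04604, 2025.

\bibitem[Bla09]{Bla09} E.~Blais. Testing juntas nearly optimally. In \emph{STOC}, 2009.

\bibitem[BFH21]{BFH21} E.~Blais, R.~Ferreira Pinto Jr., and N.~Harms. VC dimension and distribution-free sample-based testing. In \emph{STOC}, 2021. arXiv:2012.03923.

\bibitem[BLR93]{BLR93} M.~Blum, M.~Luby, and R.~Rubinfeld. Self-testing/correcting with applications to numerical problems. \emph{Journal of Computer and System Sciences}, 1993.

\bibitem[Bsh19]{Bsh19} N.~H. Bshouty. Almost optimal distribution-free junta testing. In \emph{CCC}, 2019. arXiv:1901.00717.

\bibitem[CLSSX18]{CLSSX18} X.~Chen, Z.~Liu, R.~A. Servedio, Y.~Sheng, and J.~Xie. Distribution-free junta testing. In \emph{STOC}, 2018. arXiv:1802.04859.

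\bibitem[FH25]{FH25} R.~Ferreira Pinto Jr.\ and N.~Harms. Testing support size more efficiently than learning histograms. In \emph{STOC}, 2025.

\bibitem[FKRSS04]{FKRSS04} E.~Fischer, G.~Kindler, D.~Ron, S.~Safra, and A.~Samorodnitsky. Testing juntas. \emph{Journal of Computer and System Sciences}, 2004.

\bibitem[GGR98]{GGR98} O.~Goldreich, S.~Goldwasser, and D.~Ron. Property testing and its connection to learning and approximation. \emph{Journal of the ACM}, 1998.

\bibitem[HK07]{HK07} S.~Halevy and E.~Kushilevitz. Distribution-free property-testing. \emph{SIAM Journal on Computing}, 2007.

\bibitem[OSW16]{OSW16} A.~Orlitsky, A.~T. Suresh, and Y.~Wu. Optimal prediction of the number of unseen species. \emph{Proceedings of the National Academy of Sciences}, 2016.

\bibitem[PRS02]{PRS02} M.~Parnas, D.~Ron, and A.~Samorodnitsky. Testing basic Boolean formulae. \emph{SIAM Journal on Discrete Mathematics}, 2002.

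\bibitem[RS96]{RS96} R.~Rubinfeld and M.~Sudan. Robust characterizations of polynomials with applications to program testing. \emph{SIAM Journal on Computing}, 1996.

\bibitem[Sa\u{g}18]{Sag18} M.~Sa\u{g}lam. Near log-convexity of measured heat in (discrete) time and consequences. In \emph{FOCS}, 2018.

\bibitem[VV11]{VV11} G.~Valiant and P.~Valiant. Estimating the unseen: an $n/\log(n)$-sample estimator for entropy and support size, shown optimal via new CLTs. In \emph{STOC}, 2011.

\bibitem[WY19]{WY19} Y.~Wu and P.~Yang. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. \emph{Annals of Statistics}, 2019.

\bibitem[Zha]{Zha} X.~Zhang. Near-linear regimes for one-sided distribution-free junta testing. arXiv:1911.10833, revised version.

\end{thebibliography}

\end{document}
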